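# The Unavoidable Constraint Violation of Second-Order Methods for Nonlinear Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a hypothesis on the regularization parameter, Pei, Wang, Fu and Li give two bounds for their algorithm ASODA: $O(\epsilon^{-3/2})$ iterations to reach an $\epsilon$-stationary point, and $O(\delta^{-1})$ accepted iterates with constraint violation above $\delta$. We determine how far such a pair of bounds can be improved. The problems considered have bounded derivatives, Lipschitz Hessians, a uniformly full-rank Jacobian, a feasible starting point and unrestricted dimensions. A method may be randomized. It sees all second-order data at accepted iterates and learns two bits from each rejected one.

In the worst case, every such method that succeeds within $N$ iterations accepts $\Omega(\epsilon^{-3/2})$ iterates with violation $\Omega((N\epsilon)^{-3})$. For every $N\ge C\epsilon^{-3/2}$, a homogeneous descent method that knows the problem constants keeps all violations at this level. Hence bounds $O(\epsilon^{-a})$ and $O(\delta^{-b})$ can hold together if and only if $a\ge3/2$ and $1/a+1/(3b)\le1$. If all evaluation points are counted, the optimal sum of the cube roots of the violations is $\Theta(\epsilon^{-1})$ for deterministic methods, and randomization lowers it by exactly a factor $\Theta(\log^{1/6}(2N\epsilon^{3/2}))$. With a single constraint, rejections become informative, and the optimal violation is $\epsilon^{3/2}\exp(-\Theta(N\epsilon^{3/2}))$.

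## 1 Introduction

The number of iterations needed for smooth unconstrained optimization is well understood. Cubic regularization [11] and the homogeneous methods [9,16] find an $\epsilon$-approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations. In high dimension, no algorithm does better when only a Lipschitz Hessian is assumed [2]. Nonlinear equality constraints add a second cost, because the iterates must leave the feasible set in order to explore it.

Several upper bounds on this cost are known. The two-phase methods [3,5] keep their second-phase iterates within violation $\delta$. They use $O(\delta^{-1/2}\epsilon^{-3/2})$ iterations for suitably related tolerances, with a scaled stopping rule and no constraint qualification. Under a uniform constraint qualification, the SQP method [4] and the sequential cubic method [6] have a feasibility term $O(\delta^{-1})$. The latter combines it with the optimal stationarity term.

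Recently, Pei, Wang, Fu and Li [12] proposed ASODA, a composite-step method based on the homogeneous model. Assuming that its regularization parameter stays bounded, they state an $O(\epsilon^{-3/2})$ iteration bound [12, Theorem 3.2]. Their analysis sets aside the successful iterations with violation above the tolerance, and bounds their number by the reciprocal of the tolerance, up to a constant [12, Lemma 3.15]. The tolerance enters ASODA only through its stopping test, so this is an $O(\delta^{-1})$ bound at every threshold $\delta$. We ask whether any rule for computing and accepting steps can improve the second bound while keeping the first.

In this paper, we show that none can, and we find the whole trade-off. Let $\Gamma=N\epsilon^{3/2}$, where $N$ is the iteration budget, and let $V_b$ be the sum of $\min\{1,\|c(x_k)\|\}^b$ over the accepted iterates. The table gives the optimal worst-case orders. It refers to Assumptions (P1)–(P3) and Definition 2.2 below, for small $\epsilon$ and for $\Gamma$ above a constant. A *plain* method is an ordinary oracle algorithm, all of whose evaluation points count as accepted.

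| Quantity | Setting | Optimal order | Theorems |
|---|---|---|---|
| Largest violation | all methods | $(N\epsilon)^{-3}$ | 3.2, 4.1 |
| $V_b$ for fixed $b>1/3$ | all methods | $N(N\epsilon)^{-3b}$ | 3.2, 4.1 |
| $V_{1/3}$ | deterministic plain methods | $\epsilon^{-1}$ | 3.1, 4.1 |
| Expected $V_{1/3}$ | randomized methods, plain or not | $\epsilon^{-1}(\log2\Gamma)^{-1/6}$ | 3.2, 4.2 |
| Largest violation | all methods, one constraint | $\epsilon^{3/2}e^{-\Theta(\Gamma)}$ | 5.1 |

Thus the near-feasibility level $\epsilon$ of [12] can be tightened to $O(\epsilon^{3/2})$, with no exceptional iterates, at the optimal iteration count. A constant factor below that level, a fixed fraction of all iterations must be exceptional. These statements concern the path of a method. Its final point can always be polished by a few Newton steps.

Lower bounds such as [2,17] count oracle calls without regard to their feasibility. Safe optimization methods such as [14] keep their queries feasible, but use the interior of a set defined by inequalities. We know of no earlier lower bound on the violation along the path in the present setting.

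Our hard objective is a variant of the chain function of Carmon, Duchi, Hinder and Sidford [2], with their soft projection. We hide its directions following [10,15]. The new ingredient is the constraint, which is unpredictable at every scale along each link of the chain. Our upper bounds combine the homogeneous step of Zhang et al. [16] with predictor–corrector continuation [1]. The choice of a random scale comes from selective prediction [8,13], and Lemma 4.3 is a discrete estimate in the spirit of Dorronsoro [7].

Section 2 describes the model and the algorithm. Section 3 proves the lower bounds, and Section 4 proves the matching upper bounds. Section 5 treats a single constraint, and Section 6 concludes.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of linear and multilinear maps. A number $L\ge2$ is fixed. The constant $C$ and all implied constants depend only on $L$, and on the exponents $a,b$ where these occur. In particular, they do not depend on the dimensions. Unless stated otherwise, $\epsilon$ is sufficiently small in terms of $L$.

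## 2 Construction of the model and the algorithm

Consider the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\qquad\text{subject to}\qquad c(x)=0,
$$
where $c:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. Let $g=\nabla f$, and let $A$ be the Jacobian of $c$. The class $\mathcal P$ consists of the problems, of all dimensions, that satisfy the following assumptions.

**(P1)** The first and second derivatives of $f$ and $c$ have norm at most $L$, and the second derivatives are $L$-Lipschitz.

**(P2)** The smallest singular value of $A(x)$ is at least $1/L$ for all $x$.

**(P3)** The starting point $x_0=0$ is feasible, and $f(0)-\inf f\le1$.

Let $Q(x)$ be an orthonormal basis of the null space of $A(x)$. Put
$$
\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad \lambda(x)=(AA^T)^{-1}Ag,\qquad H(x)=\nabla^2_{xx}\mathcal L(x,\lambda(x)).
$$
By (P1) and (P2), both $\lambda(\cdot)$ and $H(\cdot)$ are bounded and Lipschitz.

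**Definition 2.1.** A point $x$ is an *$\epsilon$-point* if
$$
\|c(x)\|\le\epsilon,\qquad\|Q(x)^Tg(x)\|\le\epsilon,\qquad Q(x)^TH(x)Q(x)\succeq-\sqrt\epsilon\,I.
$$

The gradient residual of [12] differs from ours by $O(\|c(x)\|)$, which changes only constants. Our lower bounds use the second inequality alone.

The *data* at a point are the values and the first and second derivatives of $f$ and $c$ there.

**Definition 2.2.** A *method* is given $n$, $m$, $L$ and the data at $x_0$. Each iteration has three parts.

1. The method chooses a trial point anywhere in $\mathbb R^n$.
2. It receives the outcome of a *test*, which is one of four symbols. The test is part of the method, and may be any measurable function of the problem and the run so far.
3. It accepts or rejects the point. If it accepts, it receives the data there.

Its choices are measurable functions of a random seed and the information received. The method is *plain* if it uses no test and accepts every trial point. It *solves a class with budget $N$* if it makes at most $N$ iterations and, on each problem of the class, finds an $\epsilon$-point among $x_0$ and its accepted iterates with probability at least $2/3$.

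**Remark 2.1.** ASODA has this form, provided that its multipliers and matrices are computed from data at accepted iterates. It uses a rejected point only through the outcome of its ratio test. A second-order correction, as in [6], uses the actual value of $c$ at an auxiliary point, so that point counts as accepted here.

We now construct the algorithm. At a base point $z$, write $Q=Q(z)$, and let $Y$ be an orthonormal basis of the range of $A(z)^T$. Put $\rho_0=1/(3072L^2)$. If $\|x-z\|\le\rho_0$, the smallest singular value of $A(x)Y$ is at least $1/(2L)$. The matrix $W(x)=Y(A(x)Y)^{-1}$ therefore satisfies
$$
A(x)W(x)=I,\qquad Q^TW(x)=0,\qquad\|W(x)\|\le2L.\tag{2.1}
$$
For $p$ in the range of $Q$, define the composite step $\bar d$ and its Chebyshev-type correction by
$$
\bar d=p-W(x)\bigl(c(x)+A(x)p\bigr),\qquad
\mathcal C(x,p)=x+\bar d-\tfrac12W(x)\nabla^2c(x)[\bar d,\bar d].\tag{2.2}
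$$
Computing $\mathcal C(x,p)$ requires no auxiliary evaluation.

**Algorithm 1.** The inputs are $\epsilon$ and an integer $\ell\ge1$. Set $z=x_0$, $\omega=\sqrt\epsilon/2$ and $\rho=\kappa_\rho\sqrt\epsilon$, where $\kappa_\rho\in(0,1]$ is a small constant depending on $L$.

1. Put $g^Q=Q^Tg(z)$ and $H^Q=Q^TH(z)Q$. Compute the smallest eigenvalue $-\theta$, and a corresponding unit eigenvector $[v;t]$ with $t\ge0$, of
$$
\begin{bmatrix}H^Q&g^Q\\(g^Q)^T&-\omega\end{bmatrix}.
$$
2. Set $p^Q=v/\max\{t,\|v\|/\rho\}$ and $p=Qp^Q$.
3. Starting from $x=z$, apply $x\leftarrow\mathcal C(x,p/\ell)$ exactly $\ell$ times, and accept each new point. Call the last one $z^+$.
4. If $\|v\|<\rho t$, return $z^+$. Otherwise set $z\leftarrow z^+$ and go to Step 1.

We call one execution of Steps 1–4 a *pass*. It uses one eigenvalue problem and $\ell$ iterations, and $\|p\|\le\rho$. Unlike ASODA, the algorithm needs $L$ and the second directional derivatives of $c$.

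## 3 Lower bounds on the constraint violation

We first construct a family of problems on which a method must traverse $\Theta(\epsilon^{-3/2})$ links in order. We then show that each advance along a link must be paid for in constraint violation.

### 3.1 Preliminary results

Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\Psi(t)=\chi(2t-1)$ and $\Phi(t)=\pi+2\arctan t$. For $T\ge1$ and $\zeta\in\mathbb R^{T+1}$, with $\zeta_0=1$, define
$$
F(\zeta)=\sum_{i=1}^{T+1}\bigl[\Psi(-\zeta_{i-1})\Phi(-\zeta_i)-\Psi(\zeta_{i-1})\Phi(\zeta_i)\bigr].
$$
The partial derivatives are bounded, so $\|\nabla F\|\le G\sqrt T$ for an absolute constant $G\ge1$.

Let $e_1,\dots,e_{T+1}\in\mathbb R^d$ be orthonormal. For $u\in\mathbb R^d$, set
$$
R=20G\sqrt T,\qquad\beta(u)=\sqrt{1+\|u\|^2/R^2},\qquad P(u)=\frac{u}{\beta(u)},\qquad\zeta_i(u)=\langle e_i,P(u)\rangle.
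$$
A *profile* is a smooth map $\psi:\mathbb R\to\mathbb R^m$ that vanishes on $(-\infty,0]$, is constant on $[1,\infty)$, and satisfies $\|\psi'''\|\le2\sup|\chi'''|$. Given profiles $\psi_1,\dots,\psi_T$, put
$$
\bar f(u)=F(\zeta(u))+\frac{R^2}5\beta(u),\qquad
\bar\psi(u)=\sum_{i=1}^T\psi_i\bigl(4|\zeta_i(u)|-1\bigr).
$$

The next lemma bounds these smooth functions independently of all the choices made.

**Lemma 3.1.** There is an absolute constant $K_0\ge1$ with the following properties. The first derivatives of $\bar f$ and $\bar\psi$ are bounded by $K_0\sqrt T$, their second and third derivatives are bounded by $K_0$, and $\bar f(0)-\inf\bar f\le K_0T$. Moreover, $\|\nabla\bar f(u)\|\ge1/2$ whenever $|\zeta_{T+1}(u)|<1$.

*Proof.* Consider $F$ and the map $\zeta\mapsto\sum_i\psi_i(4|\zeta_i|-1)$. Each summand involves at most two consecutive coordinates and has bounded derivatives up to order three. Hence both maps have first derivative $O(\sqrt T)$, and second and third derivatives $O(1)$. Also,
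$$
\|P\|<R,\qquad\nabla(R^2\beta)=P,\qquad\nabla P=(I-PP^T/R^2)/\beta,
$$
and the $k$th derivative of $P$ is $O(R^{1-k})$ for $k\le3$. The chain rule gives the derivative bounds. The bound on the function gap follows from $|F|\le2\pi(T+1)$ and $\beta\ge\beta(0)$.

Now let $j$ be the first index with $|\zeta_j|<1$. Every term of $\partial_jF$ is nonpositive. Since $\Psi(|\zeta_{j-1}|)=1$ and $\Phi'\ge1$ on $[-1,1]$, we have $\partial_jF\le-1$. If $\|u\|\le R/2$, then
$$
\langle e_j,\nabla\bar f\rangle
=\frac1\beta\Bigl(\partial_jF-\frac{\zeta_j\langle\zeta,\nabla F\rangle}{R^2}\Bigr)+\frac{\zeta_j}5
\le-\frac2{\sqrt5}\cdot\frac{19}{20}+\frac15<-\frac12.
$$
Otherwise $\|P\|\ge R/\sqrt5$, and so $\|\nabla\bar f\|\ge R/(5\sqrt5)-R/20>1/2$. ∎

We now scale the construction. Let
$$
r=\sqrt{3K_0\epsilon}\le1,\qquad T=\lfloor r^{-3}\rfloor,\qquad\eta=r^3/K_0.
$$
Then $T=\Theta(\epsilon^{-3/2})$, $T\le\epsilon^{-3/2}$ and $\epsilon^{3/2}\le\eta\le1$. For $x=(u,y)\in\mathbb R^d\times\mathbb R^m$, define
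$$
f(x)=\eta\,\bar f(u/r),\qquad c(x)=y-\eta\,\bar\psi(u/r).\tag{3.1}
$$
The position of $x$ along link $i\le T+1$ is $t_i(x)=4|\zeta_i(u/r)|-1$.

For $i\le T$, the *$i$-truncated data* at $x$ are computed after deleting all summands of $\bar\psi$ and $F$ with index greater than $i$. The one exception is that summand $i+1$ of $F$ is kept if $t_i(x)\ge1$.

**Lemma 3.2.** Problem (3.1) belongs to $\mathcal P$. Suppose that $i\le T$ and that $t_l(x)\le0$ for all $l>i$. Then $\|Q(x)^Tg(x)\|>\epsilon$, and the data at $x$ equal the $i$-truncated data.

*Proof.* By Lemma 3.1, the derivatives of $f$ and of $\eta\bar\psi(u/r)$ of orders one, two and three are bounded by $r^2\sqrt T$, $r$ and $1$. All three numbers are at most $1$. Hence $A=[-B\ \ I]$ with $\|B\|\le1$, and its singular values lie in $[1,\sqrt2]$. The function gap is at most $r^3T\le1$, and $c(0)=0$. Thus (P1)–(P3) hold.

The vector $(\nabla_uf,B\nabla_uf)$ lies in the null space of $A$. Since $|\zeta_{T+1}|\le1/4$, it follows that
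$$
\|Q^Tg\|\ge\frac{\|\nabla_uf\|}{\sqrt2}\ge\frac{r^2}{2\sqrt2K_0}>\epsilon.
$$
Finally, every profile vanishes with all its derivatives on $(-\infty,0]$. Summand $l$ of $F$ vanishes near any point with $|\zeta_{l-1}|<1/2$. The deleted summands therefore contribute nothing to the data. ∎

**Remark 3.1.** These problems have the globally Lipschitz null-space basis $[I;B](I+B^TB)^{-1/2}$, as required in [12].

We measure the progress of a run by a *state* $(i,\tau)$, initially $(1,0)$. Suppose that an accepted iterate $x$ arrives in state $(i,\tau)$ with $i\le T$. Put
$$
\tau'=\max\bigl\{\tau,\min\{t_i(x),1\}\bigr\}.
$$
The *advance* of $x$ is $s=\tau'-\tau\in[0,1]$. The new state is $(i,\tau')$ if $\tau'<1$, and $(i+1,0)$ otherwise. We call $x$ *regular* if $t_l(x)\le0$ for all $l>i$. This bookkeeping ends at state $(T+1,0)$, and a run is *regular* if all its accepted iterates up to then are regular.

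By Lemma 3.2, neither $x_0$ nor a regular iterate is an $\epsilon$-point. A regular run that finds an $\epsilon$-point must therefore reach state $(T+1,0)$, and its advances satisfy
$$
\sum_ks_k=T.\tag{3.2}
$$

### 3.2 Deterministic plain methods

Against a deterministic plain method, the constraint can be built while the method runs. The resulting bound does not depend on the budget.

**Theorem 3.1.** Suppose that a deterministic plain method solves the problems of $\mathcal P$ with $m=1$, with any finite budget. Then $V_{1/3}=\Omega(\epsilon^{-1})$ on one of them.

*Proof.* Let $N$ be the budget, and take $d=N+T+1$. Begin with zero profiles and any unit vector $e_1$. When an iterate $x$ arrives in state $(i,\tau)$ with advance $s>0$, add
$$
\pm s^3\chi\bigl((t-\tau)/s\bigr)\tag{3.3}
$$
to $\psi_i(t)$. The two signs give values of $c(x)$ that differ by $2\eta s^3$. Choose one with $|c(x)|\ge\eta s^3$.

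If the new state is $(i+1,0)$, choose a unit vector $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to the $u$-components of all iterates so far, including $x$. Answer every iterate arriving on link $i$ with the $i$-truncated data. If the method halts before state $(T+1,0)$, choose the remaining directions in the same way.

The derivatives of the increments (3.3) are supported on intervals with disjoint interiors, so the final $\psi_i$ are profiles. By orthogonality, the run is regular. Each increment vanishes, with its derivatives, at all earlier iterates. By Lemma 3.2, all the answers given are therefore the true data of the final problem.

The method succeeds on this problem, so (3.2) yields $V_{1/3}\ge\eta^{1/3}T=\Omega(\epsilon^{-1})$. ∎

A related bound holds in the plane, so the phenomenon does not come from high dimension alone.

**Proposition 3.1.** Suppose that a deterministic plain method solves the problems of $\mathcal P$ with $n=2$, with budget $N\ge\epsilon^{-1}$. On one of them,
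$$
\max_k|c(x_k)|=\Omega((N\epsilon)^{-3}),\qquad\sum_k|c(x_k)|=\Omega(\epsilon^{-3}N^{-2}).
$$

*Proof.* Put $\Lambda=1/(4\epsilon)$. Let $f$ depend only on $u\in\mathbb R$, with derivative $-2\epsilon(1-\chi(|u|-\Lambda))$, and let $c=y-\psi(|u|)$. Let $\tau$ be the largest value of $\min\{|u|,\Lambda\}$ seen so far. When an iterate increases it by $s$, proceed as in (3.3) with height $\kappa\min\{s,s^3\}$. For a small absolute $\kappa$, the first three derivatives of $\psi$ are bounded by $1$, and the problem lies in $\mathcal P$.

For $|u|\le\Lambda$ we have $\|Q^Tg\|\ge\sqrt2\epsilon$, so the advances sum to $\Lambda$. Those of size at least $s_0=\Lambda/(2N)\le1$ sum to at least $\Lambda/2$. Each of them has $|c|\ge\kappa s\,s_0^2$, which proves both bounds. ∎

### 3.3 Feasibility of the accepted iterates

For methods with tests or random choices, we draw the problem in advance. Split $\mathbb R^d$ into $T+1$ blocks of size $D$, and let $e_l$ be a uniformly random coordinate vector in block $l$. For a finite family of intervals $I\subseteq[0,1]$, take profiles of the form
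$$
\psi_i(t)=\sum_I\chi\Bigl(\frac{t-\min I}{|I|}\Bigr)\,\xi_{i,I}.\tag{3.4}
$$
All the directions $e_l$ and amplitudes $\xi_{i,I}\in\mathbb R^m$ are independent. In state $(i,\tau)$, the *exposed* variables are $e_1,\dots,e_i$, the amplitudes of the links before $i$, and the amplitudes $\xi_{i,I}$ with $\min I<\tau$.

Fix the seed of a method with budget $N$. Prescribing its $N$ test outcomes, regardless of the problem, gives a deterministic algorithm that we call a *branch*. A branch halts if the method has no instruction for the information received. The actual run follows one of the $4^N$ branches.

In the *simulated run* of a branch, each accepted iterate arriving in state $(i,\tau)$ is answered with the $i$-truncated data. The simulation ends at state $(T+1,0)$.

**Lemma 3.3.** In a simulated run, the next accepted iterate and its advance are determined by the exposed variables. Given the past, the unexposed variables have their original joint law. With probability at least $1-16R^2N4^N/D$, the simulated runs of all branches are regular and agree with their true runs.

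*Proof.* The data at $x_0$ depend only on $e_1$. The advance of a given iterate depends only on the state and on $e_i$. Its truncated data depend only on variables exposed in the new state. Thus each decision to expose a variable is based on variables already exposed, and the first two assertions follow by induction.

Since $\|P\|<R$, fewer than $16R^2$ coordinates of $P(u/r)$ exceed $1/4$ in absolute value. An iterate is irregular only if an unexposed direction selects one of them. This has conditional probability at most $16R^2/D$. Sum over the iterates and the branches. By Lemma 3.2, a regular simulated run receives the true data. ∎

We can now prove the main lower bound.

**Theorem 3.2.** Suppose that a method solves $\mathcal P$ with budget $N\ge\epsilon^{-3/2}$. There is a problem in $\mathcal P$ on which, with probability at least $1/2$, all of the following hold.

(i) There are $\Omega(\epsilon^{-3/2})$ accepted iterates with $\|c(x_k)\|=\Omega((N\epsilon)^{-3})$.

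(ii) $V_b=\Omega\bigl(N(N\epsilon)^{-3b}\bigr)$ for every $b>1/3$.

(iii) $V_{1/3}=\Omega\bigl(\epsilon^{-1}(\log2\Gamma)^{-1/6}\bigr)$.

*Proof.* Let $J$ be the least integer for which $s_0:=2^{1-J}\le T/(2N)$. Then
$$
s_0>T/(4N),\qquad\eta s_0^3=\Omega((N\epsilon)^{-3}),\qquad J+1=O(\log2\Gamma).
$$
In (3.4), use the dyadic intervals of lengths $2^{-j}$ for $0\le j\le J$. Give each pair $(i,I)$ its own block of $D$ constraints. For $|I|=2^{-j}$, let $\xi_{i,I}$ be $w_j8^{-j}$ times a uniformly random coordinate vector in that block, where
$$
w_j=\max\bigl\{(J+1)^{-1/2},\ (J-j+1)^{-1}\bigr\}.
$$
At any $t$, at most one interval of each length contributes to $\psi_i'''(t)$. The amplitudes are orthogonal, and $\sum_jw_j^2\le1+\pi^2/6<4$. Hence each $\psi_i$ is a profile.

Fix the seed, and consider a simulated run. Call an advance *long* if $s\ge s_0$. For a long advance, choose $j$ with $s/4<2^{-j}\le s/2$. Then $j\le J$, and $[\tau,\tau+s]$ contains a dyadic interval of length $2^{-j}$. Let $I$ be the leftmost one.

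The amplitude $\xi_{i,I}$ is unexposed when the iterate is chosen, and the corresponding block of $c(x)$ equals $y_{i,I}-\eta\xi_{i,I}$. Put $h=\eta w_j8^{-j}$. The $D$ possible values of $\eta\xi_{i,I}$ are at mutual distance $\sqrt2h$, so at most one lies within $h/2$ of $y_{i,I}$. Also, $J-j+1\le\log_2(2s/s_0)$. With conditional probability at least $1-1/D$, we therefore have
$$
\min\{1,\|c(x)\|\}\ge\frac h2\ge\frac{\eta s^3}{128}\max\Bigl\{\frac1{\sqrt{J+1}},\ \frac1{\log_2(2s/s_0)}\Bigr\}.\tag{3.5}
$$

Take $D\ge6(16R^2+1)N4^N$. By Lemma 3.3 and a union bound, the following event has probability at least $5/6$: the actual run is regular, and all its long advances satisfy (3.5). This holds for every seed. By averaging, there is a fixed problem for which the event has probability at least $5/6$ over the seed. With probability at least $1/2$, it occurs and the method also succeeds.

On such a run, the advances that are not long sum to at most $Ns_0\le T/2$. By (3.2), the long advances sum to at least $T/2$. Each is at most $1$, so there are at least $T/2$ of them.

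For a long advance, put $q=s/s_0\ge1$. The second term in (3.5) gives a violation of at least
$$
\frac{\eta s_0^3}{128}\cdot\frac{q^3}{\log_2(2q)}.
$$
The last factor is at least $1$, which proves (i). For $b>1/3$, its $b$th power is $\Omega(q)$, and the values of $q$ sum to at least $T/(2s_0)\ge N$. This proves (ii). The first term in (3.5) gives
$$
V_{1/3}\ge(\eta/128)^{1/3}(J+1)^{-1/6}\,T/2,
$$
which is (iii). ∎

**Remark 3.2.** Applied with the budget rounded up to $\lceil\epsilon^{-3/2}\rceil$, part (i) shows that every successful budget is $\Omega(\epsilon^{-3/2})$. The restriction on $N$ therefore affects only constants. The dimensions in this proof are exponential in $N$. For plain methods the factor $4^N$ is absent, and they are polynomial in $N$.

## 4 Global iteration complexity analysis

In this section, we show that plain methods attain the bounds of Theorems 3.1 and 3.2. Assumptions (P1)–(P3) hold throughout.

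### 4.1 Steps of equal length

The corrected step has a cubic feasibility error.

**Lemma 4.1.** Let $\|x-z\|\le\rho_0$ and $\sigma:=\|p\|+\|c(x)\|\le1$. There is a constant $K_1$, depending only on $L$, such that $x^+=\mathcal C(x,p)$ satisfies
$$
Q^T(x^+-x)=Q^Tp,\qquad\|x^+-x\|\le K_1\sigma,\qquad\|c(x^+)\|\le K_1\sigma^3.
$$

*Proof.* Put $d=x^+-x$. By (2.1) and (2.2), we have $Q^Td=Q^Tp$, $\|\bar d\|=O(\sigma)$ and $\|d-\bar d\|=O(\sigma^2)$. Moreover,
$$
c(x)+A(x)d+\tfrac12\nabla^2c(x)[\bar d,\bar d]=0.
$$
Taylor's theorem now gives
$$
c(x^+)=\tfrac12\nabla^2c(x)[d,d]-\tfrac12\nabla^2c(x)[\bar d,\bar d]+O(\sigma^3)=O(\sigma^3).\qquad∎
$$

We shall use three versions of Step 3, so we state the descent property for any of them.

**Lemma 4.2.** Let $K$ depend only on $L$. Suppose that Step 3 is carried out by a procedure whose output always satisfies
$$
Q^T(z^+-z)=p^Q,\qquad\|z^+-z\|\le K\rho,\qquad\|c(z^+)\|\le K\rho^3.\tag{4.1}
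$$
If $\kappa_\rho$ is sufficiently small in terms of $L$, then Algorithm 1 returns an $\epsilon$-point after $O(\epsilon^{-3/2})$ passes.

*Proof.* The error terms below have constants independent of $\kappa_\rho$. Every base point has violation at most $K\rho^3$. Write $z^+-z=p+Yw$. Then
$$
A(z)Yw=c(z^+)-c(z)+O(\rho^2),
$$
so $\|w\|=O(\rho^2)$. With $\lambda=\lambda(z)$, we have $\nabla_x\mathcal L(z,\lambda)=Qg^Q$. Expanding $\mathcal L(\cdot,\lambda)$ and its gradient gives
$$
f(z^+)-f(z)=(g^Q)^Tp^Q+\tfrac12(p^Q)^TH^Qp^Q+O(\rho^3),\tag{4.2}
$$
$$
\nabla_x\mathcal L(z^+,\lambda)=Q(g^Q+H^Qp^Q)+YY^TH(z)p+O(\rho^2).\tag{4.3}
$$
The eigenpair in Step 1 satisfies
$$
\theta\ge\omega,\qquad H^Q\succeq-\theta I,\qquad(H^Q+\theta I)v=-tg^Q,\qquad(g^Q)^Tv=(\omega-\theta)t\le0.
$$

Suppose first that $\|v\|\ge\rho t$. Then $p^Q=\alpha v$, where $\alpha=\rho/\|v\|$ and $\alpha t\le1$. The quadratic model in (4.2) equals
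$$
\alpha(1-\alpha t/2)(g^Q)^Tv-\theta\rho^2/2\le-\omega\rho^2/2.
$$
For small $\kappa_\rho$, the objective therefore decreases by at least $\omega\rho^2/4$. By (P3), this case occurs $O(\epsilon^{-3/2})$ times.

Otherwise $p^Q=v/t$, so $g^Q+H^Qp^Q=-\theta p^Q$ and $\theta=\omega-(g^Q)^Tp^Q\le\omega+L\rho$. Put $Q_+=Q(z^+)$. Since $A(z)Q_+=(A(z)-A(z^+))Q_+=O(\rho)$, assumption (P2) gives $\|Y^TQ_+\|=O(\rho)$. From (4.3),
$$
\|Q_+^Tg(z^+)\|\le\omega\rho+O(\rho^2).
$$
As $H$ is bounded and Lipschitz, we also have $Q_+^TH(z^+)Q_+\succeq-(\omega+O(\rho))I$. For small $\kappa_\rho$, these estimates and (4.1) show that $z^+$ is an $\epsilon$-point. ∎

**Theorem 4.1.** For every $N\ge C\epsilon^{-3/2}$, Algorithm 1 with a suitable $\ell$ solves $\mathcal P$ with budget $N$. It computes $O(\epsilon^{-3/2})$ eigenpairs, and every evaluation point satisfies $\|c(x_k)\|=O((N\epsilon)^{-3})$. In particular, $V_b=O(N(N\epsilon)^{-3b})$ for every $b\ge1/3$.

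*Proof.* For small $\rho$ we have $8K_1(\rho/\ell)^3\le\rho/\ell$ and $2K_1\rho\le\rho_0$. Apply Lemma 4.1 inductively with $\sigma\le2\rho/\ell$. Every iterate has violation at most $8K_1(\rho/\ell)^3$ and lies within $2K_1\rho$ of its base point. Thus (4.1) holds.

By Lemma 4.2, we can choose $\ell=\Theta(\Gamma)$ within the budget. Then $(\rho/\ell)^3=O((N\epsilon)^{-3})$. ∎

### 4.2 Steps of random length

Theorem 3.1 exploits the fact that the constraint can be made rough at the scale the method is about to use. The following lemma shows that a fixed curve cannot be rough at many scales at once. Let $\Delta_j$ denote the forward difference with spacing $2^{-j}$.

**Lemma 4.3.** Let $\gamma:[0,1]\to\mathbb R^n$ have an $M$-Lipschitz second derivative, and let $j$ be uniform on $\{1,\dots,J\}$. Then
$$
\mathbb E\sum_{i=0}^{2^j-4}\|\Delta_j^4\gamma(i2^{-j})\|^{1/3}\le(32M^2/J)^{1/6}.
$$

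*Proof.* Extend $\gamma$ to $\mathbb R$ by its quadratic Taylor polynomials at the endpoints. For $j\ge0$ and $i\in\mathbb Z$, put
$$
a_i^j=8^j\Delta_j^3\gamma(i2^{-j}),\qquad
\mathcal E_j=2^{-j}\sum_i\|a_i^j\|^2,\qquad
\mathcal B_j=2^{-j}\sum_i\|a_{i+1}^j-a_i^j\|^2.
$$
Each $a_i^j$ has norm at most $M$, and at most $2^j+2$ of them are nonzero. Hence $\mathcal E_j\le3M^2$.

The operator $\Delta_{j-1}$ is the sum of $\Delta_j$ and its shift by $2^{-j}$. Cubing this identity gives
$$
a_i^{j-1}=\sum_{l=0}^3\pi_la_{2i+l}^j,\qquad(\pi_0,\pi_1,\pi_2,\pi_3)=\tfrac18(1,3,3,1).
$$
The variance identity then reads
$$
\sum_l\pi_l\|a_{2i+l}^j\|^2-\|a_i^{j-1}\|^2=\sum_{l<l'}\pi_l\pi_{l'}\|a_{2i+l}^j-a_{2i+l'}^j\|^2.
$$
Keep only the pairs $(0,1)$ and $(1,2)$ on the right, sum over $i$, and multiply by $2^{1-j}$. Since $\pi_0+\pi_2=\pi_1+\pi_3=1/2$, we obtain $\mathcal E_j-\mathcal E_{j-1}\ge\frac3{32}\mathcal B_j$. Therefore $\sum_{j\ge1}\mathcal B_j\le32M^2$.

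For fixed $j$, the sum in the lemma equals $2^{-j}\sum_{i=0}^{2^j-4}\|a_{i+1}^j-a_i^j\|^{1/3}$. By Hölder's inequality, this is at most $\mathcal B_j^{1/6}$. Averaging over $j$ and applying Jensen's inequality finishes the proof. ∎

This estimate lets a randomized method pass below the bound of Theorem 3.1 and match Theorem 3.2(iii).

**Theorem 4.2.** For every $N\ge C\epsilon^{-3/2}$, there is a randomized plain method that, on every problem in $\mathcal P$, always finds an $\epsilon$-point within $N$ iterations and satisfies
$$
\mathbb E\,V_{1/3}=O\bigl(\epsilon^{-1}(\log2\Gamma)^{-1/6}\bigr).
$$

*Proof.* Fix $J\ge1$. We maintain $\|c(z)\|\le(4^{-J}\rho)^3$ at the base points. Put $\tilde c=c-c(z)$, and let $\tilde{\mathcal C}$ be the map (2.2) for $\tilde c$, to which Lemma 4.1 also applies. Replace Step 3 by the following procedure.

Draw $j$ uniformly from $\{1,\dots,J\}$, afresh in each pass. Set $x^0=z$. For $1\le i\le2^j$, evaluate the data at
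$$
x^i=\begin{cases}\tilde{\mathcal C}(x^{i-1},2^{-j}p),&i\le3,\\[2pt]
4\hat x^{i-1}-6\hat x^{i-2}+4\hat x^{i-3}-\hat x^{i-4},&i\ge4,\end{cases}
$$
where $\hat x^i=x^i-W(z)\tilde c(x^i)$. No evaluation is made at $\hat x^i$. Finally, starting from $x^{2^j}$, apply $\mathcal C(\cdot,0)$ until the violation is at most $(4^{-J}\rho)^3$. The last point is $z^+$.

For the analysis, let $\gamma$ solve
$$
\gamma'=X(\gamma),\qquad\gamma(0)=z,\qquad X(x)=p-W(x)A(x)p.
$$
On the ball of radius $\rho_0$ about $z$, the field $X$, its derivative and the Lipschitz constant of its derivative are all $O(\rho)$. Hence $\gamma$ exists on $[0,1]$ and stays within $O(\rho)$ of $z$. Its second derivative $\nabla X(\gamma)X(\gamma)$ is Lipschitz with constant $M=O(\rho^3)$. By (2.1), $\tilde c(\gamma(t))=0$ and $Q^T(\gamma(t)-z)=tp^Q$. The curve does not depend on $j$.

Put $\gamma^i=\gamma(i2^{-j})$ and $E_i=\|x^i-\gamma^i\|$. The extrapolation formula is exact on linear sequences, so $x^i-\gamma^i$ lies in the range of $Y$. Let $\bar A$ be the mean of $A$ on the segment between these two points. Then
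$$
\tilde c(x^i)=\bar A(x^i-\gamma^i),\qquad
\hat x^i-\gamma^i=W(z)(A(z)-\bar A)(x^i-\gamma^i).
$$
We have $\|W(z)\|\le L$. As long as $x^i$ remains in the ball, it follows that
$$
\frac{E_i}{2L}\le\|\tilde c(x^i)\|\le LE_i,\qquad\|\hat x^i-\gamma^i\|\le L^2\rho_0E_i=\frac{E_i}{3072}.
$$
Lemma 4.1 gives $E_i=O(8^{-j}\rho^3)$ for $i\le3$. For $i\ge4$,
$$
E_i\le\|\Delta_j^4\gamma((i-4)2^{-j})\|+\tfrac1{512}(E_{i-1}+\dots+E_{i-4}).\tag{4.4}
$$
The fourth difference has norm at most $2M8^{-j}$. By induction, $E_i=O(8^{-j}\rho^3)$ for all $i$, and the points do remain in the ball.

Take cube roots in (4.4), using subadditivity, and sum over $i$. Each $E_i^{1/3}$ appears on the right with total coefficient at most $4/8$. Therefore
$$
\sum_iE_i^{1/3}\le O(2^{-j}\rho)+2\sum_{i=0}^{2^j-4}\|\Delta_j^4\gamma(i2^{-j})\|^{1/3}.
$$
By Lemma 4.3 and $\mathbb E\,2^{-j}\le1/J$, the expectation of this sum is $O(\rho J^{-1/6})$. The same bound holds for $\sum_i\|\tilde c(x^i)\|^{1/3}$. Passing from $\tilde c$ to $c$ adds at most $2^J4^{-J}\rho$.

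The final corrections start at violation $O(\rho^3)$. By Lemma 4.1, each divides the violation by at least $8$. There are thus $O(J)$ of them, they move the point by $O(\rho^3)$ in total, and together they contribute at most $\|c(x^{2^j})\|^{1/3}$ to $V_{1/3}$.

Consequently, each pass satisfies (4.1), uses $O(2^J)$ iterations, and contributes $O(\rho J^{-1/6})$ to $V_{1/3}$ in conditional expectation. By Lemma 4.2 there are at most $O(\epsilon^{-3/2})$ passes. Choosing $2^J=\Theta(\Gamma)$ within the budget proves the theorem. ∎

### 4.3 The attainable exponents

We return to the two bounds of [12]. Call a pair $a,b>0$ *attainable* on a class if one deterministic method, which is given no tolerance, has both of the following properties on every problem of the class and for all $\epsilon,\delta\in(0,1]$:

- It finds an $\epsilon$-point within $O(\epsilon^{-a})$ iterations.
- It accepts $O(\delta^{-b})$ iterates with violation above $\delta$.

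**Corollary 4.1.** (i) The least budget with which a method solves $\mathcal P$ and keeps every accepted iterate within violation $\delta>0$ is
$$
\Theta\bigl(\epsilon^{-3/2}+\epsilon^{-1}\delta^{-1/3}\bigr).
$$
(ii) A pair $(a,b)$ is attainable on $\mathcal P$ if and only if
$$
a\ge\frac32\qquad\text{and}\qquad\frac1a+\frac1{3b}\le1.
$$

*Proof.* Part (i) follows from Theorem 3.2(i), Remark 3.2 and Theorem 4.1.

Suppose that $(a,b)$ is attainable. Remark 3.2 gives $a\ge3/2$. Stop the method after $N=\Theta(\epsilon^{-a})$ iterations. The $k$th largest value of $\min\{1,\|c\|\}$ among its accepted iterates is $O(k^{-1/b})$, so
$$
V_{1/3}=O\bigl(N^{\max\{0,\,1-1/(3b)\}}\log N\bigr).
$$
Comparing this with Theorem 3.2(iii) as $\epsilon\to0$ gives $a(1-1/(3b))\ge1$.

Conversely, fix a small $\epsilon_0$, and run Algorithm 1 for $\epsilon_j=2^{-j}\epsilon_0$, $j=0,1,\dots$. Restart from $x_0$ each time, with budget $\lceil C\epsilon_j^{-a}\rceil$. This finds an $\epsilon$-point within $O(\epsilon^{-a})$ iterations. The violations in stage $j$ are $O(\epsilon_j^{3(a-1)})$. Summing the budgets of the stages in which they can exceed $\delta$ gives $O(\delta^{-a/(3(a-1))})$. This is $O(\delta^{-b})$ under the stated condition. ∎

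The pair $(3/2,1)$ of [12] is the corner of this region.

## 5 A discussion on a single constraint

Theorem 3.2 uses many constraints so that a test outcome carries almost no useful information. With one constraint, a test can report the side of the feasible set on which a trial point lies. The next theorem determines the value of this information.

**Theorem 5.1.** Let $\mathcal P_1$ be the class of problems in $\mathcal P$ with $m=1$.

(i) Suppose that a method solves $\mathcal P_1$ with budget $N\ge\epsilon^{-3/2}$. On some problem in $\mathcal P_1$, with probability at least $1/2$, it accepts $\Omega(\epsilon^{-3/2})$ iterates with $|c(x_k)|\ge\epsilon^{3/2}e^{-O(\Gamma)}$.

(ii) For every $N\ge C\epsilon^{-3/2}$, some deterministic method solves $\mathcal P_1$ with budget $N$ and accepts only iterates with $|c(x_k)|\le\epsilon^{3/2}e^{-\Omega(\Gamma)}$.

In particular, $(3/2,b)$ is attainable on $\mathcal P_1$ if and only if $b\ge1$.

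*Proof.* (i) Put $\ell=\lceil4N/T\rceil=O(\Gamma)$ and $\vartheta=2^{-2\ell-8}$. In (3.4), divide $[0,1]$ into $\ell$ equal intervals, and take the amplitudes uniform on $[-\ell^{-3},\ell^{-3}]$. These choices give profiles.

Fix the seed, and consider a simulated run. Call an advance *long* if $s\ge2/\ell$. Call a long advance *lucky* if the simulated value satisfies $|c(x)|\le\vartheta\eta\ell^{-3}$.

A long advance passes a whole interval whose amplitude is unexposed. Conditional on the past and on all other variables, $c(x)$ is uniform on an interval of length $2\eta\ell^{-3}$. Each long advance is therefore lucky with conditional probability at most $\vartheta$.

By a union bound over subsets, the probability that at least $T/4$ of the first $\lceil T/2\rceil$ long advances are lucky is at most
$$
2^T\vartheta^{T/4}\le4^{-N}2^{-T}.
$$
Sum over the $4^N$ branches, and take $D$ large in Lemma 3.3. With probability at least $5/6$, the actual run is regular and this event does not occur on it. As in Theorem 3.2, we can then fix a problem on which this holds, together with success, with probability at least $1/2$ over the seed.

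On such a run, the advances that are not long sum to at most $2N/\ell\le T/2$. By (3.2), there are at least $\lceil T/2\rceil$ long advances. More than $T/4$ of them have violation above $\vartheta\eta\ell^{-3}\ge\epsilon^{3/2}e^{-O(\Gamma)}$.

(ii) Let $0<\delta\le\rho^3$, and maintain $|c(z)|\le\delta$ at the base points. In Step 3, form $x^+=\mathcal C(z,p)$ without evaluating it, and take $Y=A(z)^T/\|A(z)\|$. Lemma 4.1 gives $|c(x^+)|=O(\rho^3)$. Within the ball of radius $\rho_0$ about $z$, the derivative of $s\mapsto c(x^++sY)$ lies in $[1/(2L),L]$. This function thus has a zero in a known interval of length $O(\rho^3)$.

Bisect this interval, using the test outcomes $c>\delta$, $c<-\delta$ and $|c|\le\delta$. Accept only in the last case. After $O(1+\log(\rho^3/\delta))$ trials, we obtain a point $z^+$ that satisfies (4.1). By Lemma 4.2, the budget suffices for $\delta=\rho^3e^{-\kappa\Gamma}$ with a small constant $\kappa>0$.

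For the last assertion, take $\Gamma=\Theta(1)$ in (i). At a threshold $\delta=\Theta(\epsilon^{3/2})$, there are $\Omega(\delta^{-1})$ accepted iterates with violation above $\delta$, so $b\ge1$. The converse follows from Corollary 4.1. ∎

## 6 Conclusion

Under (P1)–(P3) and in unrestricted dimension, we have matched upper and lower bounds for the constraint violation of the methods in Definition 2.2. No such method, run without a tolerance, can keep an $O(\epsilon^{-3/2})$ iteration bound and improve the exponent in the $O(\delta^{-1})$ count of infeasible iterates given in [12]. This is true even with one constraint. Both bounds are attained, without a hypothesis on the run, by a method that knows $L$. We make no claim about when ASODA itself satisfies its structural hypothesis.

The lower bounds for methods with tests use very large dimensions. It remains open to determine the optimal violation when the number of variables is fixed, and to find how the exponential law of Theorem 5.1 turns into the cubic law of Theorem 3.2 as the number of constraints grows.
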